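# Recovering Preferences over Three or More Goods from Monotone Mistakes at Three Price Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an agent with a continuous, strictly monotone preference who chooses from linear budgets and makes *monotone mistakes*: on each budget frontier, she picks better regions more often than worse regions of the same size. We characterize the sets of prices that identify every such preference when income varies freely. With two goods, prices must be dense. With three or more, any three linearly independent price vectors suffice, without convexity or smoothness. On a compact box of strictly positive bundles, the choice distributions at $n$ optimally placed budgets leave a worst-case error of exact order $n^{-1/2}$ with two goods and $n^{-1}$ with any larger number. We give an estimator that is strongly consistent whenever budgets are drawn independently from a distribution whose support covers an identifying set of prices at all incomes. It is computable in polynomial time for a fixed number of goods. Under Lipschitz and margin conditions, with $K\ge3$ goods and three price vectors, its error after $N$ choices is of order $N^{-1/(K+2)}$ up to logarithms. No adaptive design with unrestricted prices improves this exponent.

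# 1 Introduction

The classical route from choices to preferences requires rich price variation. An optimal choice identifies one point of a budget, so Mas-Colell (1977, 1978) recovers a convex, Lipschitzian preference by letting the observed budgets become dense. Ugarte (2023) extends this program to agents who fail the Generalized Axiom of Revealed Preferences (GARP). His estimator discards as few revealed preferences as possible. He shows that it is consistent when correct revealed preferences are more likely than incorrect ones throughout the consumption space, a condition that restricts the prices as well as the agent.

This paper asks how much price variation is needed when the agent makes mistakes. We place the behavioral restriction on the agent alone: within a budget frontier, better regions are more likely to be chosen than worse regions of the same size. Mistakes may be arbitrarily rare, and their form may change from one budget to the next in an unknown way. Preferences need only be continuous and strictly monotone. We obtain four results.

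First, we characterize the sets of prices that identify every preference when all incomes are observed (Theorem 1). With three or more goods, *any three linearly independent price vectors suffice*, however close they are to each other. With two goods, only a dense set of prices does. Optimal choices at finitely many prices do not identify even linear preferences, so the identification comes from the mistakes.

Second, we count budgets (Theorem 2). Suppose that the distribution of choices is known at each budget offered. To determine every preference within $\varepsilon$ on a compact box of strictly positive bundles, order $\varepsilon^{-2}$ budgets are necessary and sufficient with two goods. With any fixed number $K\geq3$ of goods, order $\varepsilon^{-1}$ budgets are necessary and sufficient, and three price vectors attain this order.

Third, we construct an estimator for independent samples. It is strongly consistent whenever the support of the budgets covers an identifying set of prices at all incomes (Theorem 3). It needs no compactness restriction on preferences, and it is computed in polynomial time for fixed $K$. If choices are interior and ties have probability zero, it also consistently measures the distance between the agent's choices and her own preference, which is the notion of decision-making quality that Ugarte advocates (Corollary 1).

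Fourth, under Lipschitz and margin conditions and for $K\ge3$, restricting the experiment to three price vectors costs at most logarithmic factors in the minimax rate. The benchmark is any adaptive experiment with arbitrary prices (Theorem 4).

The smooth case gives the intuition. Monotone mistakes reveal how the agent ranks a whole frontier. At a given bundle, this ranking places the gradient of utility in a known plane that contains the price vector. Three price vectors give three such planes, and they determine the direction of the gradient by triangulation. With two goods the plane is the whole space, and each price reveals only on which side of it the gradient lies. General preferences have no usable gradients, and we need error bounds that hold uniformly over all of them. Our proof replaces triangulation with a topological crossing argument (Lemma 2).

### 1.1 Related Literature

The closest work is Ugarte (2023). We adopt his question and his measure of the distance between choices and a preference, and his empirical contrast between two and three goods prompted our comparison. Our behavioral assumption differs from his, so our theorems do not contain his. Section 2.3 shows that his assumption can fail for every choice rule in designs where ours identifies the preference. For consistent choices, the foundations are Afriat (1967) and Mas-Colell (1977, 1978). Blundell et al. (2003, 2008) study the design with few price regimes and rich income variation, and obtain bounds on welfare and demand. Chen et al. (2024) analyze the loss functions behind the usual goodness-of-fit indices, and Crawford and Tian (2026) study how the empirical content of GARP varies with the number of goods.

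Monotone mistakes are a continuous version of a familiar condition. It appears in Manski (1975), in Goeree et al. (2005), and as $P$-monotonicity in Apesteguia and Ballester (2015), who recover strict preferences over finitely many alternatives. Chambers et al. (2021, 2023) use its binary version to recover preferences over a continuum from pairs drawn throughout the space. With finitely many prices, almost no pair of bundles lies on a common frontier, so those arguments do not apply.

The idea that noisy behavior can reveal more than optimal behavior is known in inverse reinforcement learning (Chan et al., 2021). Cao et al. (2021) identify rewards in finite, entropy-regularized decision problems from two sufficiently different environments. These results use a known error model, which reveals differences in utility. We assume only an ordinal relation between utility and probability. To our knowledge, the resulting characterization and rates are new.

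Technically, combining overlapping restrictions of an ordering, with a threshold at three factors, recalls the separability theorems of Debreu (1960) and Gorman (1968), although we assume no separability. Our topological tool is a theorem of Browder (1960). The estimator follows the multiscale testing approach of Dümbgen and Spokoiny (2001), and the statistical lower bound uses Le Cam's method (Tsybakov, 2009).

Section 2 presents the model, Section 3 studies identification, and Section 4 studies estimation. Section 5 concludes. All proofs are in the appendices.

# 2 Setup

### 2.1 Choice Environment

There are $K\ge2$ goods. Let $\Delta$ be the unit simplex of $\mathbb R^K$ and $\Delta^\circ$ its relative interior. We write $x>y$ if $x\ge y$ and $x\neq y$, and $x\gg y$ if every coordinate is strictly larger. The unit vectors are $\mathbf e_k$, their sum is $\mathbf 1$, and $(t)_+=\max\{t,0\}$.

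A price vector $p\in\Delta^\circ$ and an income $w>0$ define the *budget* $q=p/w$. The agent chooses from its *frontier*
$$F(q)=\{x\in\mathbb R^K_+:q\cdot x=1\}.$$
Let $\lambda_q$ be the uniform probability on $F(q)$. The budget shares $s_k=q_kx_k$ map $F(q)$ onto $\Delta$, and $\lambda_q$ to the uniform probability $\lambda$ on $\Delta$. For $P\subset\Delta^\circ$, let $\mathcal B(P)=\{p/w:p\in P,\ w>0\}$.

### 2.2 Preferences

Let $\mathcal P$ be the set of complete, transitive, and continuous preferences on $\mathbb R^K_+$ that are strictly monotone ($x>y$ implies $x\succ y$). Each has a continuous utility representation. The agent's preference is $\succsim^\star\in\mathcal P$.

For $R\ge1$, let $X_R=[e^{-R},e^R]^K$. For $x,y\gg0$, let $D(x,y)=\max_k|\log x_k-\log y_k|$.

**Definition 1.** The *discrepancy* $d_R(\succsim,\succsim')$ is the supremum of the $\varepsilon\ge0$ for which there are bundles $x,y$ with $x,\,y,\,e^\varepsilon x,\,e^{-\varepsilon}y\in X_R$ and
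$$x\succsim y\qquad\text{and}\qquad e^{-\varepsilon}y\succsim' e^{\varepsilon}x .$$

In words, the second preference reverses a comparison of the first even after the winner is enlarged and the loser is reduced by the factor $e^\varepsilon$. The discrepancy is symmetric and at most $2R$. By continuity and monotonicity, it is zero for all $R$ only if the preferences coincide.

If $d_R(\succsim^N,\succsim)\to0$ for all $R$, then $\succsim^N\to\succsim$ in the closed convergence topology on $\mathbb R^K_{++}$. Indeed, if $x\succ y$, then $e^{-\varepsilon}x\succ e^{\varepsilon}y$ for some $\varepsilon>0$. Hence $x^N\succ^Ny^N$ eventually, whenever $x^N\to x$ and $y^N\to y$.

### 2.3 Data Generating Process

A *choice rule* $\pi$ assigns to each budget $q$, measurably, a probability $\pi_q$ on $F(q)$. We write $A\succ A'$ if every element of $A$ is strictly preferred to every element of $A'$.

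**Definition 2.** A rule $\pi$ is *monotone for* $\succsim$ if, for every $q$ and all nonempty relatively open $A,A'\subset F(q)$ with $\lambda_q(A)=\lambda_q(A')$,
$$A\succ A'\implies\pi_q(A)>\pi_q(A').$$

**Assumption 1.** The agent's rule $\pi$ is monotone for $\succsim^\star$.

The assumption holds when $\pi_q$ has a density that is a strictly increasing function of utility. This function may depend on $q$, as in logit choice with budget-dependent precision. It holds for an agent who draws $k\ge2$ bundles uniformly from the frontier and keeps the best, breaking ties at random. It also holds for an agent who follows such a rule with any positive probability and otherwise optimizes. It excludes an agent who never errs.

**Assumption 2.** The observations $\mathcal D=(q^\ell,x^\ell)_{\ell\le N}$ are i.i.d., with $q^\ell$ drawn from a probability $\mu$ and $x^\ell$ drawn from $\pi_{q^\ell}$.

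Assumption 1 says nothing about $\mu$, unlike Assumption 4 in Ugarte (2023). Suppose that $\mu$ uses finitely many prices $p^i$, and that utility is $\alpha\cdot x$ with $\alpha$ outside the cone that they generate. By Farkas' lemma and a small perturbation, some $v$ satisfies $\alpha\cdot v<0<p^i\cdot v$ for all $i$. A choice near $x+v$ is then always directly revealed preferred to a choice near the better bundle $x$, and never the reverse. His assumption fails in this design whatever the rule.

# 3 Identification

**Definition 3.** Two preferences are *indistinguishable* on a set of budgets $\mathcal B$ if there are rules, monotone for the first and the second respectively, that coincide at every $q\in\mathcal B$.

### 3.1 Prices

A *line* is the intersection of $\Delta^\circ$ with a straight line through two of its points. Three price vectors are linearly independent exactly when no line contains them. When $K=2$, the only line is $\Delta^\circ$.

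**Theorem 1.** *For a nonempty $P\subset\Delta^\circ$, the following are equivalent.*

1. *No two distinct preferences in $\mathcal P$ are indistinguishable on $\mathcal B(P)$.*
2. *No two distinct linear preferences in $\mathcal P$ are indistinguishable on $\mathcal B(P)$.*
3. *$P$ contains three linearly independent vectors, or $P$ is a dense subset of a line.*

The proof is in Appendix B. With $K\ge3$ goods, three prices are enough and two are never enough. Varying the price of a single good over its whole range is also enough. With two goods, omitting any interval of relative prices destroys identification.

For comparison, consider an optimizing agent with utility $\alpha\cdot x$ who faces finitely many prices. If the ratios $\alpha_k/p_k$ have no ties, every nearby $\alpha'$ generates the same demand at these prices and all incomes.

### 3.2 Number of Budgets

Let $E_R(\mathcal B)$ be the supremum of $d_R(\succsim,\succsim')$ over pairs in $\mathcal P$ that are indistinguishable on $\mathcal B$. Let $E_R(n)$ be the infimum of $E_R(\mathcal B)$ over sets of at most $n$ budgets.

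**Theorem 2.** *There are constants $c,C>0$, depending on $K$ and $R$, such that for all $n\geq1$*
$$\frac{c}{\sqrt n}\le E_R(n)\le\frac{C}{\sqrt n}\quad\text{if }K=2,\qquad\qquad\frac cn\le E_R(n)\le\frac Cn\quad\text{if }K\ge3 .$$
*For $K\ge3$, any three linearly independent price vectors, together with a geometric grid of incomes, attain the order $1/n$. The constant then also depends on these prices.*

The proof is in Appendix C. Adding a third good improves the exponent, and further goods do not worsen it. The theorem counts distinct budgets, with the distribution of choices known at each. The next section counts choices.

# 4 Preference Estimator

### 4.1 Significant Revealed Preferences

The estimator compares how often two regions of equal size are chosen among similar budgets.

**Definition 4.** Let $j\in\mathbb N$ and $\delta=2^{-j}$. A *test of order $j$* is a triple $(\rho,\sigma,\sigma')$, where $\rho\in\delta\mathbb Z^K\cap[-j,j]^K$ and where $\sigma,\sigma'\in\Delta\cap\delta\mathbb Z^K$ have all coordinates larger than $\delta$. Its *windows* are
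$$Q=\{q:\|\log q-\rho\|_\infty<\delta\},\quad S=\{s\in\Delta:\|s-\sigma\|_\infty<\delta\},\quad S'=\{s\in\Delta:\|s-\sigma'\|_\infty<\delta\},$$
and its *corners* are the bundles
$$x^+_k=(\sigma_k+\delta)e^{-\rho_k+\delta},\qquad x^-_k=(\sigma'_k-\delta)e^{-\rho_k-\delta}.$$
Let $n_+$ and $n_-$ count the observations with budget in $Q$ and shares in $S$ and $S'$, respectively. The test is *significant* if $2^j\le N$ and
$$n_+-n_->\sqrt{10K\,(n_++n_-)\log N}.$$

The windows $S$ and $S'$ are translates of each other. The corner $x^+$ dominates every bundle counted in $n_+$, and $x^-$ is dominated by every bundle counted in $n_-$. A significant test is therefore evidence that $x^+\succ^\star x^-$. Passing to the corners plays the role of partial efficiency: it weakens a comparison until it is safe.

**Definition 5.** The *estimated set* $\mathcal P_N$ consists of the preferences in $\mathcal P$ that satisfy $x^+\succ x^-$ for every significant test. The estimator is any element of $\mathcal P_N$, and is arbitrary if this set is empty.

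**Proposition 1.**

1. *Under Assumptions 1 and 2, $\succsim^\star\in\mathcal P_N$ with probability at least $1-2N^{-2}$, for every $\mu$ and $N$.*
2. *Consider the digraph on the corners of the significant tests, with an edge from $x^+$ to $x^-$ for each such test and an edge from $z$ to $z'$ whenever $z>z'$. The set $\mathcal P_N$ is nonempty if, and only if, this digraph is acyclic. For fixed $K$, deciding this and constructing an element of $\mathcal P_N$ takes a number of arithmetic operations polynomial in $N$.*

The proof is in Appendix D. Thus $\mathcal P_N$ is a confidence set in finite samples, and a cycle rejects the model. No feedback arc set has to be computed.

### 4.2 Consistency

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and that the support of $\mu$ contains $\mathcal B(P)$ for some $P$ satisfying the conditions of Theorem 1. With probability one, $\succsim^\star\in\mathcal P_N$ for all large $N$, and for every $R$*
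$$\sup_{\succsim\in\mathcal P_N}d_R(\succsim,\succsim^\star)\to0 .$$

No budget has to be observed twice. For $K\ge3$, it is enough that there be three linearly independent price regimes and that income have full support in each.

Ugarte (2023) measures the distance between the data and a preference by the share of strict direct revealed preferences that the preference contradicts:
$$M(\mathcal D,\succsim)=\frac{|\{(\ell,\ell'):q^\ell\cdot x^{\ell'}<1\text{ and }x^{\ell'}\succsim x^\ell\}|}{|\{(\ell,\ell'):q^\ell\cdot x^{\ell'}<1\}|}.$$
Evaluated at our estimator, this share measures the distance to the agent's own preference.

**Corollary 1.** *In the setting of Theorem 3, suppose that choices are strictly positive with probability one, and that two independent choices are indifferent under $\succsim^\star$ with probability zero. Then, almost surely,*
$$\sup_{\succsim\in\mathcal P_N}|M(\mathcal D,\succsim)-M(\mathcal D,\succsim^\star)|\to0 .$$

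Both results are proved in Appendix E.

### 4.3 Rate of Convergence

Assumption 1 allows choices that are arbitrarily close to uniform, so a rate requires a margin. Fix $R$ and let $R'=3R+3$.

**Definition 6.** An agent is *$L$-regular*, for $L\ge1$, if she satisfies Assumption 1, each $\pi_q$ has a density $f_q\le L$ with respect to $\lambda_q$, and $\succsim^\star$ has a continuous representation $u$ such that, for $x,y\in X_{R'}$:

1. $|u(x)-u(y)|\le L\,D(x,y)$;
2. $u(x)-u(y)\ge t/L$ if $x=e^ty$ and $t\ge0$;
3. $f_q(x)-f_q(y)\ge(u(x)-u(y))/L$ if $x,y\in F(q)$ and $x\succ^\star y$.

The first two conditions are local Lipschitz and regularity conditions of the kind used by Mas-Colell (1977). The estimator does not use $L$.

**Theorem 4.**

1. *Let $K\ge3$ and fix three linearly independent price vectors. Let Assumption 2 hold, where $\mu$ draws each of them with probability $1/3$ and, independently, draws log income uniformly from $[-R',R']$. There are $C$ and $N_0$, depending on $K$, $R$, $L$, and the prices, with the following property. For every $L$-regular agent and $N\ge N_0$, with probability at least $1-10N^{-2}$, we have $\succsim^\star\in\mathcal P_N$ and*
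$$\sup_{\succsim\in\mathcal P_N}d_R(\succsim,\succsim^\star)\le C\Big(\frac{\log N}{N}\Big)^{1/(K+2)}\log N .$$
2. *Let $K\ge2$. There are $L_0$ and $c>0$, depending on $K$ and $R$, with the following property. Let each budget $q^\ell$ be any possibly randomized function of the earlier observations, and let $x^\ell$ be drawn from $\pi_{q^\ell}$ given the past. For every $N$ and every estimator $\widehat\succsim$ with values in $\mathcal P$, there is an $L_0$-regular agent for whom*
$$\Pr\big(d_R(\widehat\succsim,\succsim^\star)\ge cN^{-1/(K+2)}\big)\ge1/3 .$$

The proof is in Appendix F. For $L\ge L_0$ the bounds match up to logarithmic factors. We do not determine the exact power of the logarithm.

# 5 Concluding Remarks

Under monotone mistakes, the amount of price variation needed to recover a preference depends sharply on the number of goods. Two goods require a dense set of prices. Three or more require three price vectors, and for regular agents further prices improve the minimax rate by at most logarithmic factors.

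These conclusions rest on Assumption 1. It ties the probability of a mistake to its rank, relative to the uniform distribution on the frontier. Measurement error, unrestricted taste shocks, and salient bundles need not satisfy it. The constants in our bounds deteriorate as the three prices approach a line, and the estimator is not designed for samples of a few dozen choices. Whether a comparable result holds when the reference distribution on the frontier is unknown remains open.

## References

Afriat, S. N. (1967). The construction of utility functions from expenditure data. *International Economic Review*, 8(1), 67–77.

Apesteguia, J., & Ballester, M. A. (2015). A measure of rationality and welfare. *Journal of Political Economy*, 123(6), 1278–1310.

Blundell, R., Browning, M., & Crawford, I. (2003). Nonparametric Engel curves and revealed preference. *Econometrica*, 71(1), 205–240.

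Blundell, R., Browning, M., & Crawford, I. (2008). Best nonparametric bounds on demand responses. *Econometrica*, 76(6), 1227–1262.

Browder, F. E. (1960). On continuity of fixed points under deformations of continuous mappings. *Summa Brasiliensis Mathematicae*, 4, 183–191.

Cao, H., Cohen, S. N., & Szpruch, Ł. (2021). *Identifiability in inverse reinforcement learning*. arXiv:2106.03498.

Chambers, C. P., Echenique, F., & Lambert, N. S. (2021). Recovering preferences from finite data. *Econometrica*, 89(4), 1633–1664.

Chambers, C. P., Echenique, F., & Lambert, N. S. (2023). *Recovering utility*. arXiv:2301.11492.

Chan, L., Critch, A., & Dragan, A. (2021). *Human irrationality: Both bad and good for reward inference*. arXiv:2111.06956.

Chen, Y., Lanier, J., & Quah, J. K.-H. (2024). *Goodness-of-fit and utility estimation: What's possible and what's not*. arXiv:2405.08464.

Crawford, I., & Tian, L. (2026). *The empirical content of revealed preference in high dimensions*. arXiv:2605.29361.

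Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences, 1959*. Stanford University Press.

Dümbgen, L., & Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics*, 29(1), 124–152.

Goeree, J. K., Holt, C. A., & Palfrey, T. R. (2005). Regular quantal response equilibrium. *Experimental Economics*, 8(4), 347–367.

Gorman, W. M. (1968). The structure of utility functions. *Review of Economic Studies*, 35(4), 367–390.

Hoeffding, W. (1961). The strong law of large numbers for U-statistics. *Institute of Statistics Mimeo Series*, 302.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics*, 3(3), 205–228.

Mas-Colell, A. (1977). The recoverability of consumers' preferences from market demand behavior. *Econometrica*, 45(6), 1409–1430.

Mas-Colell, A. (1978). On revealed preference analysis. *Review of Economic Studies*, 45(1), 121–131.

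Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Ugarte, C. (2023). *Preference recoverability from inconsistent choices*. Working paper, University of California, Berkeley.

# A Preliminary Results

Two preferences *conflict* at $q$ if there are $x,y\in F(q)$ with $x\succ y$ and $y\succ'x$.

**Lemma 1.** *Preferences that are indistinguishable on $\mathcal B$ conflict at no $q\in\mathcal B$. Preferences that rank $F(q)$ identically for every $q\in\mathcal B$ are indistinguishable on $\mathcal B$.*

*Proof.* Given a conflict, continuity yields relatively open neighborhoods $A$ of $x$ and $A'$ of $y$ with $A\succ A'$ and $A'\succ'A$. Shrink one of them until their measures agree. A common distribution would give each set more probability than the other, which is impossible.

For the second claim, use the rule that keeps the better of two uniform draws. It is monotone, and at $q$ it depends only on the ranking of $F(q)$. □

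**Radial projection.** Fix $\succsim\in\mathcal P$ and $y\gg0$. For $z\gg0$ we have $e^{-D(z,y)}z\le y\le e^{D(z,y)}z$. Hence there is a unique $\tau(z)$ with $e^{\tau(z)}z\sim y$, and $|\tau(z)|\le D(z,y)$.

The function $\tau$ is decreasing and satisfies $\tau(e^tz)=\tau(z)-t$. These two properties give $|\tau(z)-\tau(z')|\le D(z,z')$. Therefore $T(z)=e^{\tau(z)}z$ satisfies $D(Tz,Tz')\le2D(z,z')$. Also, $z\succsim y$ if, and only if, $\tau(z)\le0$.

We use the following case of Browder's (1960) theorem. *If $\Phi:[0,1]^2\to[0,1]$ is continuous, then $\{(s,\theta):\Phi(s,\theta)=s\}$ has a connected subset that meets both $\{\theta=0\}$ and $\{\theta=1\}$.*

In the next two lemmas, $p^1,p^2,p^3\in\Delta^\circ$ are linearly independent and $g_i(z)=\log(p^i\cdot z)$. Each $g_i$ is $1$-Lipschitz for $D$ and satisfies $g_i(e^tz)=g_i(z)+t$.

**Lemma 2.** *There is $C_0\geq1$, depending only on $R$ and the three prices, with the following property. Let $\succsim\in\mathcal P$, let $u$ be continuous and strictly increasing, and let $0<h\le1/2$ and $\eta>0$. Suppose that $x,y\in X_R$ satisfy $x\succsim y$ and*
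$$u(e^{-C_0h}y)-u(e^{C_0h}x)\ge C_0\,\eta\log(1/h).\tag{1}$$
*Then there are an index $i$, a closed interval $J$ of length $h$, and levels $t,t'$ with $t'-t\ge\eta$, such that for every $r\in J$ there are $z,z'\in X_{3R+2}$ with*
$$z\sim z'\sim y,\qquad g_i(z)=g_i(z')=r,\qquad u(z)=t,\qquad u(z')=t'.$$

*Proof.* We draw a two-dimensional patch on the indifference set of $y$ and find a level curve of $u$ across it for each intermediate level. We then show that the costs along two of these curves must overlap.

*Step 1: the patch.* Let $T$ be the radial projection onto the indifference set of $y$, and let $\bar x=T(x)\le x$. By linear independence,
$$\nu=\min\Big\{\big\|\textstyle\sum_i\alpha_ip^i\big\|_1:\sum_i|\alpha_i|=1\Big\}\in(0,1].$$
Two homogeneous equations in three unknowns have a nonzero solution. We can therefore choose $v=\sum_i\alpha_ip^i$ with $\sum_i|\alpha_i|=1$ and $v\cdot x=v\cdot y=0$. Let $\zeta$ be the vector of signs of $v$, let $m(s)=\min\{s,1-s\}$, and define on $[0,1]^2$
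$$\psi(s,\theta)=(1-s)x+sy+\theta\,e^{-R}m(s)\,\zeta .$$
The values of $\psi$ lie in $X_{R+1}$. Hence $|\tau\circ\psi|\le2R+1$, and $\Psi=T\circ\psi$ takes values in $X_{3R+2}$.

Set $A=4e^{2R+1}$ and $\beta=\nu e^{-6R-3}\le1$. We have $\|\psi(s,1)-x\|_\infty\le2e^Rs$ and $\|\psi(s,1)-y\|_\infty\le2e^R(1-s)$. On $X_{R+1}$, the distance $D$ is at most $e^{R+1}$ times the sup distance. Therefore
$$\min\{D(\Psi(s,1),\bar x),\,D(\Psi(s,1),y)\}\le A\,m(s).\tag{2}$$

Since $T$ only rescales bundles, $v\cdot\Psi(s',0)=0$ for all $s'$, while $v\cdot\Psi(s,1)\ge e^{-3R-1}\nu\,m(s)$. On $X_{3R+2}$ we have
$$|v\cdot(z-z')|\le\max_i|p^i\cdot(z-z')|\le e^{3R+2}\max_i|g_i(z)-g_i(z')|.$$
Thus, for all $s$ and $s'$,
$$\max_i|g_i(\Psi(s,1))-g_i(\Psi(s',0))|\ge\beta\,m(s).\tag{3}$$

*Step 2: one curve for each level.* Let $C_1=2A/\beta$, and take any $t$ with
$$u(e^{C_1h}x)<t<u(e^{-C_1h}y).\tag{4}$$
Let $\Phi(s,\theta)$ be the point of $[0,1]$ nearest to $s+t-u(\Psi(s,\theta))$. Since $u(\Psi(0,\theta))=u(\bar x)<t<u(y)=u(\Psi(1,\theta))$, neither $s=0$ nor $s=1$ is a fixed point. Every fixed point therefore satisfies $u(\Psi(s,\theta))=t$.

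By Browder's theorem, there is a connected set $\Gamma_t\subset X_{3R+2}$ of bundles indifferent to $y$ on which $u=t$. It contains a point $z_t=\Psi(s_t,1)$ and a point of the form $\Psi(s',0)$. Write $m_t=m(s_t)$.

If $D(z_t,\bar x)\le C_1h$, then $t\le u(e^{C_1h}x)$. If $D(z_t,y)\le C_1h$, then $t\ge u(e^{-C_1h}y)$. Both contradict (4), so (2) gives $Am_t>C_1h$. That is, $\beta m_t>2h$.

By (3) and connectedness, some $g_i(\Gamma_t)$ contains a closed interval $I_t$ of length $\beta m_t$ with endpoint $g_i(z_t)$. By (2), all of $I_t$ lies within $(A+1)m_t$ of $g_i(o)$ for some $o\in\{\bar x,y\}$. Call $(i,o)$ the *label* of $t$. There are at most six labels.

The set $I_t^-=\{r:[r,r+h]\subset I_t\}$ has length at least $\beta m_t/2$. Since $h\le m_t$,
$$\int_{I_t^-}\frac{dr}{h+|r-g_i(o)|}\ge\frac{\beta m_t/2}{(A+2)m_t}=\frac{\beta}{2A+4}.\tag{5}$$

*Step 3: two curves overlap.* All sets $I_t^-$ with label $(i,o)$ lie within $A+1$ of $g_i(o)$. The integral in (5) over that whole range is
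$$2\log\Big(1+\frac{A+1}{h}\Big)\le2\big(1+\log_2(A+2)\big)\log(1/h).$$
Let $C_2=12(2A+4)(1+\log_2(A+2))/\beta$. By (5), among any more than $C_2\log(1/h)$ levels satisfying (4), two have the same label and intersecting sets $I^-_t$.

Take $C_0=C_1+C_2$. By (1), the open interval (4) contains at least $C_0\log(1/h)$ levels spaced $\eta$ apart. Two of them, $t<t'$, share a label and a point $r_0\in I_t^-\cap I_{t'}^-$. The interval $J=[r_0,r_0+h]$ has the required property. □

**Lemma 3.** *Let $0<h\le1/2$. If $\succsim,\succsim'\in\mathcal P$ conflict at none of the budgets $e^{-r}p^i$, where $i\in\{1,2,3\}$ and $r\in\frac h2\mathbb Z\cap[-3R-2,3R+2]$, then $d_R(\succsim,\succsim')\le C_0h$.*

*Proof.* Suppose not, and let $u$ represent $\succsim'$. There are $x,y\in X_R$ with $x\succsim y$ and $u(e^{-C_0h}y)>u(e^{C_0h}x)$, so Lemma 2 applies for some $\eta>0$. The interval $J$ lies in $[-3R-2,3R+2]$ and has a grid point $r$ in its interior.

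For small $\gamma>0$, choose $z\sim z'$ in $X_{3R+2}$ with $g_i(z)=r-\gamma$, $u(z)=t$, $g_i(z')=r+\gamma$, and $u(z')=t'$. Both $e^\gamma z$ and $e^{-\gamma}z'$ lie on $F(e^{-r}p^i)$, and $e^\gamma z\succ e^{-\gamma}z'$. Since $u$ is uniformly continuous on $X_{3R+3}$, we also have $u(e^{-\gamma}z')>u(e^\gamma z)$ when $\gamma$ is small. This is a conflict. □

**Lemma 4.** *Let $\Lambda$ be a line and let $u$ be continuous and strictly increasing. Let $\tau:\mathbb R^K_{++}\to\mathbb R$ be continuous and weakly decreasing, with $\tau(e^tz)=\tau(z)-t$. Suppose that $u(a)\ge u(b)$ whenever $\tau(a)<0<\tau(b)$ and $p\cdot a=p\cdot b$ for some $p\in\Lambda$. Then $u$ is constant on $\Sigma=\{\tau=0\}$.*

*Proof.* The line is an open segment whose endpoints $p^0,p^1$ lie on the boundary of $\Delta$. There are goods $k,k'$ with $p^0_k=0<p^1_k$ and $p^1_{k'}=0<p^0_{k'}$. We claim that, for $z,z'\in\Sigma$,
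$$p^0\cdot(z'-z)\le0<p^1\cdot(z'-z)\implies u(z)\ge u(z'),\tag{6}$$
and likewise with $p^0$ and $p^1$ interchanged. Indeed, for small $\gamma>0$, the bundles $a=e^\gamma z$ and $b=e^{-\gamma}z'$ satisfy $p^0\cdot(b-a)<0<p^1\cdot(b-a)$. They cost the same at some $p\in\Lambda$, so $u(a)\ge u(b)$. Now let $\gamma\to0$.

Fix $z\in\Sigma$ and let $s=z_{k'}/2$. By (6) and strict monotonicity of $u$, neither $z+s\mathbf e_k$ nor $z-s\mathbf e_{k'}$ lies in $\Sigma$. Hence $\tau(z+s\mathbf e_k)<0<\tau(z-s\mathbf e_{k'})$, and $\Sigma$ contains $z'=z+\theta s\mathbf e_k-(1-\theta)s\mathbf e_{k'}$ for some $\theta\in(0,1)$.

We have $p^0\cdot(z'-z'')<0<p^1\cdot(z'-z'')$ for $z''=z$, and so for all $z''\in\Sigma$ near $z$. The two versions of (6) give $u(z'')=u(z')$. Thus $u$ is locally constant on $\Sigma$. This set is connected, being the image of $\mathbb R^K_{++}$ under $z\mapsto e^{\tau(z)}z$. □

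# B Proof of Theorem 1

Statement 1 clearly implies statement 2.

Suppose that statement 3 fails. Then $P$ lies in a line and misses an open segment of it. Take distinct $\alpha,\alpha'$ in that segment. For each $p\in P$ there is $\gamma>0$ with $\alpha-p=\gamma(\alpha'-p)$. On $F(p/w)$ this gives $\alpha\cdot x-w=\gamma(\alpha'\cdot x-w)$. The two linear preferences rank each of these frontiers identically, so statement 2 fails by Lemma 1.

Suppose that statement 3 holds, and let $\succsim$ and $\succsim'$ be indistinguishable on $\mathcal B(P)$. By Lemma 1, they conflict at no budget of $\mathcal B(P)$. If $P$ contains three linearly independent vectors, Lemma 3 with $h\to0$ gives $d_R(\succsim,\succsim')=0$ for all $R$.

Otherwise, $P$ is dense in a line $\Lambda$. Let $u$ represent $\succsim'$, fix $y\gg0$, and let $\tau$ and $T$ be the radial projection for $\succsim$ and $y$. Suppose that $\tau(a)<0<\tau(b)$, that $p\cdot a=p\cdot b$ for some $p\in\Lambda$, and that $u(a)<u(b)$. For $\tilde p\in P$ close to $p$, the bundles $a$ and $(\tilde p\cdot a/\tilde p\cdot b)\,b$ would form a conflict. Hence the hypothesis of Lemma 4 holds. For $x\gg0$ with $x\succsim y$, we obtain $u(x)\ge u(Tx)=u(y)$. Since $y$ is arbitrary, $d_R(\succsim,\succsim')=0$ for all $R$. □

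# C Proof of Theorem 2

Since $d_R\le2R$, it suffices to prove the upper bounds for large $n$. Since $d_R\ge d_1$, it suffices to prove the lower bounds for $R=1$.

*Upper bound for $K\ge3$.* The design in Lemma 3 has at most $3+(36R+24)/h$ budgets. By Lemma 1, it satisfies $E_R(\mathcal B)\le C_0h$. Take $h$ of order $1/n$.

*Lower bound for $K\ge3$.* Take any $n$ budgets and let $\delta=1/(4Kn)$. A point within sup distance $\delta$ of $F(q)$ satisfies $|q\cdot z-1|\le K\delta\max_kq_k$. Such points occupy volume at most $2K\delta$ in $[1,2]^K$. Hence some $z\in[1,2]^K$ is farther than $\delta$ from all $n$ frontiers. The utilities
$$u(x)=\mathbf 1\cdot x,\qquad u'(x)=u(x)+\tfrac12(\delta-\|x-z\|_\infty)_+$$
are strictly increasing and agree on these frontiers. By Lemma 1, their preferences are indistinguishable.

For $y=z+\delta(\mathbf e_1-\mathbf e_2)$ we have $u(y)=u(z)$ and $u'(z)-u'(y)=\delta/2$. The Lipschitz constant of $u'$ depends only on $K$. Thus $u'(e^{-\varepsilon}z)\ge u'(e^\varepsilon y)$, with all four bundles in $X_1$, for $\varepsilon=c\delta$ and a small $c$ depending only on $K$.

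*Upper bound for $K=2$.* For an integer $m\ge2$, use the prices $(j/m,1-j/m)$, $0<j<m$, and all incomes in $\frac1m\mathbb Z\cap(0,e^R+1]$. There are $O(m^2)$ budgets.

Let $\succsim$ and $\succsim'$ be indistinguishable on them, and let $x$, $y$, and $\varepsilon>0$ be as in Definition 1. The bundles $x'=e^{\varepsilon/2}x$ and $y'=e^{-\varepsilon/2}y$ lie in $X_R$ and satisfy $x'\succ y'$ and $y'\succ'x'$. Neither dominates the other, so they have the same cost $w\in[e^{-R},e^R]$ at some $p\in\Delta^\circ$.

Choose a grid price within $1/m$ of $p$ in the sup norm and a grid income in $[w,w+1/m]$. Rescaling $x'$ and $y'$ by factors in $[e^{-\gamma},e^\gamma]$, where $\gamma=e^R(e^R+1)/m$, puts both on this frontier. If $\varepsilon>2\gamma$, the rescaled bundles form a conflict. Therefore $d_R\le2\gamma=O(1/m)$.

*Lower bound for $K=2$.* Take $n$ budgets with prices $(\alpha_j,1-\alpha_j)$ and incomes $w_j$, and let $\delta=1/(16\sqrt n)$. The rectangles $\{|\alpha-\alpha_j|<\delta,\ |w-w_j|<10\delta\}$ have total area at most $40n\delta^2<1/6$. Some $(\alpha,w)\in[1/3,2/3]\times[3/2,2]$ lies in none of them. Define
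$$u(x)=\alpha x_1+(1-\alpha)x_2,\qquad\xi(x)=x_1-x_2,$$
$$\varphi(x)=\tfrac14\big(\delta-|u(x)-w|\big)_+\min\{1,(\xi(x))_+\},$$
and let $u'=u+\varphi$. For all $x$ and $y$,
$$|\varphi(x)-\varphi(y)|\le\tfrac14|u(x)-u(y)|+\tfrac\delta4|\xi(x)-\xi(y)|.\tag{7}$$
If $x>y$, then $|\xi(x)-\xi(y)|\le3(u(x)-u(y))$. So (7) shows that $u'$ is strictly increasing.

On the $j$th frontier, $u(x)=w_j+(\alpha-\alpha_j)\xi(x)$. There are two cases.

- If $|\alpha-\alpha_j|\ge\delta$, the right side of (7) is at most $\frac12|u(x)-u(y)|$ on this frontier. Hence $u$ and $u'$ rank it identically.
- If $|\alpha-\alpha_j|<\delta$, then $\varphi$ vanishes on this frontier. Indeed, $\varphi(x)\ne0$ would imply $|u(x)-w|<\delta$ and $|\xi(x)|<9$. Then $|w-w_j|<10\delta$, contrary to the choice of $(\alpha,w)$.

By Lemma 1, the two preferences are indistinguishable. The bundles $x=(w,w)$ and $y=x+(1-\alpha,-\alpha)$ lie in $[5/6,8/3]^2$, inside the interior of $X_1$. They satisfy $u(x)=u(y)$ and $u'(y)-u'(x)=\delta/4$. Since $u'$ is Lipschitz with an absolute constant, the discrepancy is at least $c\delta$. □

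# D Proof of Proposition 1

Write $t_N=5K\log N$, so that the threshold for significance is $\sqrt{2t_N(n_++n_-)}$. For a test, let $Y$ be the set of bundles whose shares lie in $S$ at some budget in $Q$. Define $Y'$ from $S'$ in the same way. Then $b\ll x^+$ for all $b\in Y$, and $a\gg x^-$ for all $a\in Y'$. Let $\pi_+$ and $\pi_-$ be the probabilities that an observation is counted in $n_+$ and in $n_-$.

There are at most $(2j2^j+1)^K2^{2j(K-1)}\le2^{j(5K-2)}$ tests of order $j$. Hence there are at most $2N^{5K-2}$ tests with $2^j\le N$.

*Part 1.* Consider a test with $x^-\succsim^\star x^+$. Then $Y'\succ^\star Y$, so $S$ and $S'$ are disjoint. Assumption 1, applied at each $q\in Q$, gives $\pi_+\le\pi_-$. Conditional on $n_++n_-$, the count $n_+$ is binomial with success probability at most $1/2$. By Hoeffding's inequality, the test is significant with probability at most $e^{-t_N}=N^{-5K}$. A union bound gives the claim.

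*Part 2.* Every element of $\mathcal P_N$ ranks each edge strictly, so acyclicity is necessary.

Conversely, if the digraph is acyclic, number its vertices $z^1,\dots,z^V$ so that every edge goes from a higher index to a lower one. Let $\gamma$ be the smallest positive number of the form $z^a_k-z^b_k$. Define
$$u(x)=\max_{a\le V}\ a\Big(1-\frac{\max_k(z^a_k-x_k)_+}{\gamma}\Big)_++\frac{\mathbf 1\cdot x}{1+\mathbf 1\cdot x},$$
omitting the first term if there are no vertices. This function is continuous and strictly increasing.

At $x=z^b$, the factor multiplying $a$ is one if $z^b\ge z^a$, which implies $a\le b$, and it is zero otherwise. Thus $b\le u(z^b)<b+1$, and $u$ represents an element of $\mathcal P_N$. Evaluating the tests and sorting the digraph take polynomially many operations. □

# E Proof of Theorem 3 and Corollary 1

Let $u$ be a continuous representation of $\succsim^\star$. We keep the notation of Appendix D.

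**Lemma 5.** *Fix $R'\ge1$ and a compact set of budgets $\mathcal Q$. There are $G\ge1$ and $j_0$ with the following property. For all $j\ge j_0$, $q\in\mathcal Q$, and $a,b\in F(q)\cap X_{R'}$, there is a test of order $j$ such that $\|\rho-\log q\|_\infty\le\delta/2$, the set $Y\cup\{x^+\}$ lies within $D$-distance $G\delta$ of $b$, and the set $Y'\cup\{x^-\}$ lies within $D$-distance $G\delta$ of $a$.*

*Proof.* Let $s_0\in(0,1]$ be a lower bound for $q_kx_k$ over $q\in\mathcal Q$ and $x\in X_{R'}$. Choose $\rho\in\delta\mathbb Z^K$ nearest to $\log q$. Choose $\sigma,\sigma'\in\Delta\cap\delta\mathbb Z^K$ within sup distance $\delta$ of the shares of $b$ and $a$, respectively. For large $j$ we have $\delta\le s_0/4$ and $\rho\in[-j,j]^K$, so this is a test.

Each bundle in $Y\cup\{x^+\}$ has coordinates $s_k/q'_k$, where $|s_k-q_kb_k|\le2\delta$ and $|\log q'_k-\log q_k|\le3\delta/2$. Its distance to $b$ is at most $4\delta/s_0+3\delta/2\le6\delta/s_0$. The same argument applies to $a$. Take $G=6/s_0$. □

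Now fix three linearly independent prices. Apply Lemma 5 with $R'=3R+3$ and $\mathcal Q=\{e^{-r}p^i:i\le3,\ |r|\le3R+2\}$. Let $\omega$ be the modulus of continuity of $u$ on $X_{R'}$ with respect to $D$. Call a test *clear* if

- $\|\rho-\log q\|_\infty\le\delta/2$ for some $q\in\mathcal Q$;
- $Y\cup Y'\subset X_{R'}$; and
- $u(b)-u(a)\ge\delta$ for all $b\in Y$ and $a\in Y'$.

**Lemma 6.** *Let $j\ge j_0$ and $2G\delta\le h\le1/2$. Suppose that $\succsim\in\mathcal P$ satisfies $x^+\succ x^-$ for every clear test of order $j$. If $d_R(\succsim,\succsim^\star)>\varepsilon\ge2C_0h$, then some $x$ with $x,e^\varepsilon x\in X_R$ satisfies*
$$u(e^\varepsilon x)-u(e^{\varepsilon/2}x)<C_0\big(\delta+2\omega(2G\delta)\big)\log(1/h).\tag{8}$$

*Proof.* There are $x,y\in X_R$ with $e^\varepsilon x\in X_R$, $x\succsim y$, and $u(e^{-\varepsilon}y)\ge u(e^\varepsilon x)$. If (8) fails for this $x$, then (1) holds with $\eta=\delta+2\omega(2G\delta)$, because $C_0h\le\varepsilon/2$.

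Let $r$ be the midpoint of the interval $J$ given by Lemma 2, and let $\gamma=G\delta\le h/2$. Choose $z\sim z'$ in $X_{3R+2}$ with $g_i(z)=r-\gamma$, $u(z)=t$, $g_i(z')=r+\gamma$, and $u(z')=t'$. Apply Lemma 5 to $q=e^{-r}p^i$, $a=e^\gamma z$, and $b=e^{-\gamma}z'$.

The set $Y$ lies within $2\gamma\le1/2$ of $z'$, and $Y'$ lies within $2\gamma$ of $z$. Since $t'-t\ge\eta$, the test is clear. Therefore
$$z'=e^\gamma b\ \ge\ x^+\ \succ\ x^-\ \ge\ e^{-\gamma}a=z,$$
which contradicts $z\sim z'$. □

*Proof of Theorem 3.* By Proposition 1 and the Borel–Cantelli lemma, almost surely $\succsim^\star\in\mathcal P_N$ for all large $N$.

Call a test *separating* if $\mu(Q)>0$ and $Y\succ^\star Y'$. By Assumption 1, such a test has $\pi_+>\pi_-$. Almost surely, $(n_+-n_-)/N\to\pi_+-\pi_-$, while the threshold is $o(N)$. There are countably many tests. Hence, on an event of probability one, each separating test is significant for all large $N$. We work on this event.

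*Case 1: $P$ contains three linearly independent vectors.* Every clear test is separating, since $Q$ is open and contains a point of the support of $\mu$. Fix $\varepsilon\in(0,1)$ and $h=\varepsilon/(2C_0)$. The left side of (8) has a positive minimum over $x\in X_R$. Choose $j\geq j_0$ so large that $2G\delta\le h$ and the right side of (8) is below this minimum.

There are finitely many tests of order $j$, so eventually all the clear ones are significant. From then on, Lemma 6 gives $d_R(\succsim,\succsim^\star)\le\varepsilon$ for every $\succsim\in\mathcal P_N$.

*Case 2: $P$ is dense in a line $\Lambda$.* The support of $\mu$ is closed, so it contains $\mathcal B(\Lambda)$. If the conclusion fails, there are $R$, $\varepsilon>0$, and a subsequence of $\succsim^N\in\mathcal P_N$ and $x^N,y^N\in X_R$ with
$$x^N\succsim^Ny^N,\qquad u(e^{-\varepsilon}y^N)\ge u(e^\varepsilon x^N).$$
Let $\tau_N$ be the radial function for $\succsim^N$ and $y^N$. These functions are $1$-Lipschitz for $D$ and vanish at $y^N$. By the Arzelà–Ascoli theorem, along a further subsequence $x^N\to x$, $y^N\to y$, and $\tau_N\to\tau$ locally uniformly. The limit is continuous and weakly decreasing, with $\tau(e^tz)=\tau(z)-t$. Moreover, $\tau(y)=0$, $\tau(x)\le0$, and $u(y)>u(x)$.

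We check the hypothesis of Lemma 4. Suppose that $a,b\in F(q)$ for some $q\in\mathcal B(\Lambda)$, with $\tau(a)<0<\tau(b)$ and $u(b)>u(a)$. For large $j$, Lemma 5 gives a separating test with $\tau(x^-)<0<\tau(x^+)$. For large $N$ in the subsequence, $x^-\succ^Ny^N\succ^Nx^+$ although the test is significant. This contradicts $\succsim^N\in\mathcal P_N$.

Lemma 4 now gives $u(y)=u(e^{\tau(x)}x)\le u(x)$, a contradiction. □

*Proof of Corollary 1.* For an integer $R\ge1$, let $W_R$ be the set of pairs $(x,y)\in X_R^2$ such that $e^{-1/R}x\succsim^\star e^{1/R}y$ or $e^{-1/R}y\succsim^\star e^{1/R}x$. If $d_{R+1}(\succsim,\succsim^\star)<1/R$, the two preferences rank every pair in $W_R$ identically. By Theorem 3, this eventually holds for all $\succsim\in\mathcal P_N$.

Apply the strong law for U-statistics (Hoeffding, 1961). The limit superior of the largest difference between the numerators of $M$, divided by $N^2$, is at most $\Pr((x^1,x^2)\notin W_R)$. This probability tends to zero as $R\to\infty$, since choices are interior and ties are null.

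The denominator divided by $N^2$ converges to $\Pr(q^1\cdot x^2<1)$. This is positive because the support of $\mu$ contains two budgets with the same prices and different incomes. □

# F Proof of Theorem 4

*Part 1.* Consider a clear test of order $j$, and write $\beta=\mu(Q)\lambda(S)$. The window $Q$ contains an interval of log incomes of length $\delta$ at one of the three prices, so $\mu(Q)\ge\delta/(6R')$. Also, $\lambda(S)$ is a constant multiple of $\delta^{K-1}$. Hence $\beta\ge c_1\delta^K$, where $c_1>0$ depends only on $K$ and $R$. Regularity gives
$$\pi_+-\pi_-\ge\beta\delta/L,\qquad\pi_+,\pi_-\le L\beta .$$

Let $\delta=2^{-j}$ be the smallest power of two with $c_1N\delta^{K+2}>100L^3t_N$. It is of order $(\log N/N)^{1/(K+2)}$. For large $N$ we have $j\ge j_0$, $2^j\le N$, and $2G\delta\le1/2$.

Put $V=NL\beta$, so that $V\ge t_N$. By Bernstein's inequality, with probability at least $1-4e^{-t_N}$, both $n_+$ and $n_-$ lie within $3\sqrt{Vt_N}$ of their means. On this event $n_++n_-\le8V$, so the threshold is at most $4\sqrt{Vt_N}$. By the choice of $\delta$,
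$$n_+-n_-\ge N\beta\delta/L-6\sqrt{Vt_N}>4\sqrt{Vt_N}.$$
The test is therefore significant. A union bound and Proposition 1 show that, with probability at least $1-10N^{-2}$, all clear tests of order $j$ are significant and $\succsim^\star\in\mathcal P_N$.

On this event, apply Lemma 6 with $h=2G\delta$ to any $\succsim\in\mathcal P_N$. The left side of (8) is at least $\varepsilon/(2L)$, and $\omega(2G\delta)\le2LG\delta$. Hence
$$d_R(\succsim,\succsim^\star)\le\max\big\{4C_0G\delta,\ 2LC_0(1+4LG)\,\delta\log(1/h)\big\},$$
which is the stated bound.

*Part 2.* Let $\delta=\frac14N^{-1/(K+2)}$ and $\kappa=\frac12(1+3K)^{-2}$. Choose at least $(2\delta)^{-K}$ points $z^m\in[1,2]^K$ such that the open cubes $U_m=\{x:\|x-z^m\|_\infty<\delta\}$ are disjoint. Define
$$u_0(x)=\frac{\mathbf 1\cdot x}{1+\mathbf 1\cdot x},\qquad\varphi_m(x)=\kappa(\delta-\|x-z^m\|_\infty)_+,\qquad u_m=u_0+\varphi_m .$$

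On $[0,3]^K$, each partial derivative of $u_0$ lies in $[2\kappa,1]$. Along any nonnegative direction, $u_m$ therefore increases at least half as fast as $u_0$. All these utilities take values in $[0,1]$.

Give agent $m$, including $m=0$, the rule $\pi^m$ whose density is proportional to $e^{u_m}$ on every frontier. The densities lie in $[1/e,e]$. They satisfy $f_q(x)-f_q(y)\ge(u_m(x)-u_m(y))/e$ when $u_m(x)>u_m(y)$. All these agents are thus $L_0$-regular for some $L_0$ depending only on $K$ and $R$.

For every budget, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(\pi^0_q\,\|\,\pi^m_q)=\log\int e^{\varphi_m}d\pi^0_q-\int\varphi_m\,d\pi^0_q\le\int\varphi_m^2\,d\pi_q^0\le\delta^2\pi^0_q(U_m).$$
Let $\mathbb P_m$ be the law of the experiment under agent $m$. By the chain rule and the disjointness of the cubes, $\sum_{m\geq1}\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le N\delta^2$ for any adaptive design. Hence some $m\ge1$ has
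$$\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le N\delta^2(2\delta)^K\le1/64.$$
By Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_m$ is below $1/10$.

Let $z=z^m$ and $y=z+2\delta(\mathbf e_1-\mathbf e_2)+\frac{\kappa\delta}{2K}\mathbf 1$. Then $y\notin U_m$, and
$$\kappa^2\delta\le u_0(y)-u_0(z)\le\kappa\delta/2,\qquad u_m(z)-u_m(y)\ge\kappa\delta/2 .$$
Take $\varepsilon=c'\delta$ with $c'>0$ small and depending only on $K$. Then $u_0(e^{-\varepsilon}y)\ge u_0(e^\varepsilon z)$ and $u_m(e^{-\varepsilon}z)\ge u_m(e^\varepsilon y)$, and all these bundles lie in $X_1$.

An estimate that ranks $z$ weakly above $y$ has discrepancy at least $\varepsilon$ from the preference of agent $0$. An estimate that ranks $y$ strictly above $z$ has discrepancy at least $\varepsilon$ from that of agent $m$. The probability of the first event under $\mathbb P_0$ and that of the second under $\mathbb P_m$ sum to at least $9/10$. One of them exceeds $1/3$. □
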